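# Estimating Mutual Information from Saved States: Tight Bounds for Information Flow in Black-Box Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Precise analysis of information leakage is infeasible for systems with many execution traces, and statistical analysis is infeasible for systems with large channel matrices. A program that emits a long sequence of outputs usually has both. We determine the cost of estimating its leakage when the analyst can resume it from saved states but can read neither the code nor the states. Suppose that it emits $L$ symbols from an alphabet of size $q$, and that at most $W$ states are compatible with any one output history. We estimate its Shannon leakage within $\varepsilon$ in $\tilde O((L^3+L^2qW)/\varepsilon^2)$ steps, with no mixing assumption and no lower bound on probabilities. We prove that this is optimal in all four parameters up to logarithmic factors. We also show that resumptions must be nested: if the nesting depth is limited to $d$, the optimal exponent of the cost, as a power of the number $q^L$ of observables, is exactly $1/(d+1)$. Finally, we give finite-sample confidence intervals that are valid for every system without knowledge of $W$.

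**Keywords:** Mutual information; Quantitative information flow; Statistical estimation; Query complexity; Particle filter; Confidence interval

## 1. Introduction

Quantitative information flow measures how much the observable behavior of a system reveals about its secrets. One standard measure is the mutual information between secret and observable, called the Shannon leakage. It can be computed by enumerating the execution traces, or estimated by sampling executions until the channel matrix is known well enough.

Biondi, Kawamoto, Legay and Traonouez [BKLT19] combine these two approaches. Their tool HyLeak analyzes the beginning of a program precisely, saves the states it reaches, and samples the rest of the program from those states. Their method leaves three difficulties:

1. It builds the whole joint distribution, and prescribes a sample size proportional to the size of that matrix.
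2. Every sampled component must be terminal, so a trace is cut at most once.
3. Its confidence intervals rest on a normal approximation.

The first difficulty is decisive for protocols, logs and side channels, where the observable is a long sequence. We show that it can be overcome by removing the second restriction. Our method saves a state after every output and decomposes the *time axis* into components. It never builds the matrix, and its cost is nearly the least possible for any method with this access to the system.

As an illustration, consider a variant of the random walk in [BKLT19]. In each of $L$ rounds, an agent makes a secret move of $\pm1$ and a random move of $\pm1$, and then publishes a noisy bit that depends on its position. The channel matrix has size $2^L\times2^L$, and there are at least $4^L$ traces. However, at most $2L+1$ positions are possible in any round. Our method estimates the leakage in $\tilde O(L^3/\varepsilon^2)$ steps, without seeing a position or knowing the noise.

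### 1.1. Contributions

Let $L$ be the number of outputs and $q$ the size of their alphabet. Let $W$ be the *width* of the system, which is at most the number of states compatible with one output history.

- We show that the cost of estimating Shannon leakage from saved states is
$$\tilde\Theta\!\left(\frac{L^3+L^2qW}{\varepsilon^2}\right).$$
The lower bound holds against all adaptive analysts, in a range of parameters that includes every fixed $q$ with $W\ge2$ and $1/\varepsilon$ polynomial in $L$.
- We determine the value of each level of nested resumption. With $d$ levels the optimal exponent of $q^L$ is $1/(d+1)$. For a fixed alphabet, polynomial cost is possible exactly when $d=\Omega(L/\log L)$.
- We construct confidence intervals that are valid for every system and reach length $\varepsilon$ at a cost polynomial in the unknown width.

Section 2 defines the model and Section 3 outlines the method. Section 4 presents the estimator and Section 5 its optimality. Sections 6 and 7 treat limited nesting and confidence intervals, and Section 8 concludes. Complete proofs are in Appendix A.

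### 1.2. Related Work

Statistical estimation of leakage was developed in [CCG10, CKN14] and extended to hybrid analysis in [BKLT19]. Estimating an entropy on $k$ outcomes to small constant accuracy takes $\Theta(k/\log k)$ independent samples [VV11, JVHW15, WY16], and in our setting $k=q^L$. The methods of [KR10, GJM22] avoid this barrier by counting models of a logical description of the program, which a black box does not provide.

Information rates of known finite-state channels can be computed by simulation [ALV+06], and Dauwels and Loeliger [DL08] use particle filters for the same purpose. Saad, Cusumano-Towner and Mansinghka [SCM22], following [GGA15], enclose an entropy between two Monte Carlo bounds. Section 7 uses their idea. These works assume a known model and do not determine the query complexity.

The filter in Section 4.1 is the bootstrap filter [GSS93]. Its unbiasedness and the change of measure that we use are standard [Del04, ADH10]. Golowich et al. [GCR+26] control the sampling error of such filters through $\chi^2$-divergences. Our Proposition 4.2 is an auxiliary bound of a similar kind for the likelihood estimate.

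The closest complexity results concern sampling conditioned on an output prefix. Adar [Ada25] shows that estimating one probability on $\{0,1\}^L$ takes $\Theta(L^2/\varepsilon^2)$ such samples. Price et al. [PTXZ26] estimate total variation distance from prefix queries using multilevel Monte Carlo [Gil08], which we also use. A saved state supplies prefix-conditional samples when $W=1$. It does not when $W>1$, because it also fixes information that the observer has not seen.

Conditioning on a hidden state to bound an entropy goes back to Birch [Bir62]. Our main lower bound combines moment matching [JVHW15, WY16] with a population of randomly typed distributions, in the spirit of Lee and Valiant [LV21]. To our knowledge, neither the complexity of leakage estimation from saved states nor its dependence on the nesting depth was known.

## 2. Background

Logarithms are natural unless a base is shown. The notation $\tilde O$ hides powers of $\ln(LqW/\varepsilon)$.

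### 2.1. Systems and Their Leakage

A *system* of length $L$ has an output alphabet $\Sigma=\{0,\dots,q-1\}$ with $q\ge2$, a finite set of states, and a fixed initial state $S_0$. At time $t=1,\dots,L$ it reads a secret symbol $X_t$ from a finite set $\mathcal X_t$. It then draws an output and a new state,
$$(Y_t,S_t)\sim K_t(\,\cdot\mid S_{t-1},X_t).$$
The kernels $K_t$ are unknown. The $X_t$ are independent, with known priors of full support. A single secret with an arbitrary prior is the case where $\mathcal X_2,\dots,\mathcal X_L$ are singletons.

Write $X=(X_1,\dots,X_L)$ and $Y=(Y_1,\dots,Y_L)$. The *leakage* is
$$I(X;Y)=H(Y)-H(Y\mid X).$$

### 2.2. Width

A state $s$ is *compatible* with $y\in\Sigma^t$ if $\Pr[Y_{1:t}=y,\ S_t=s]>0$. Its *behavior* at time $t$ is the channel matrix from $X_{t+1:L}$ to $Y_{t+1:L}$ when the system continues from $s$.

A system has *width at most $W$* if, for every $t$ and every $y\in\Sigma^t$, the behaviors of the states compatible with $y$ span a vector space of dimension at most $W$. In particular, this holds if at most $W$ states are compatible with each $y$. Information determined by the past outputs does not contribute to the width. Neither does information that has no effect on future outputs.

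A *source* is a system without secrets. Every system defines a *prior source*, in which each step draws its secret symbol from the prior. It also defines a *conditional source* for each fixed value of $X$. A *segment* of a source starts from a reachable state at some time and stops at a later time. None of these operations increases the width, since each restricts the compatible states and applies a linear map to their behaviors.

### 2.3. Analysis from Saved States

The analyst holds *handles*, which are serial numbers that refer to saved states and reveal nothing about them. Initially there is one handle, for $S_0$.

In a *step*, the analyst submits a handle for a state $s$ at time $t-1$ and a symbol $x\in\mathcal X_t$. The system draws $(a,s')\sim K_t(\cdot\mid s,x)$ with fresh randomness, and returns $a$ and a new handle for $s'$. Old handles remain valid.

Process snapshots implement this interface. So does replaying the secrets and random bits consumed so far, with a slowdown of at most a factor $L$.

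An analyst is *$\varepsilon$-accurate* on a class of systems if, on each of them, its answer is within $\varepsilon$ of the leakage with probability at least $9/10$. Let $n^*(L,q,W,\varepsilon)$ be the least worst-case number of steps of an analyst that is $\varepsilon$-accurate on all systems with parameters $L,q$ and width at most $W$.

## 3. Overview of the Estimation Method

We estimate $H(Y)=\mathbb E[-\ln P(Y)]$, where $P$ is the law of $Y$, and treat $H(Y\mid X)$ in the same way.

First, a particle filter approximates the single probability $P(Y)$ in $O(L^2qW)$ steps. However, $-\ln P(Y)$ can fluctuate by order $L$, so a direct average needs order $L^2/\varepsilon^2$ traces. Filtering each of them is too expensive.

Second, we write $-\ln P(Y)$ as a sum over dyadic time intervals. Each term measures what the state at the midpoint reveals about the second half of the interval. It has logarithmic size, however long the interval is.

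Third, we balance the sample sizes. There are $L/w$ intervals of length $w$, so their total needs about $(L/w)^2/\varepsilon^2$ samples. Filtering one of them costs about $w^2qW$ steps, and the product does not depend on $w$. Multilevel sampling controls the bias of the filters at a logarithmic cost.

| Task | Number of steps | Result |
|---|---|---|
| Estimation | $\tilde O((L^3+L^2qW)/\varepsilon^2)$ | Theorem 4.4 |
| Lower bound | $\tilde\Omega((L^3+L^2qW)/\varepsilon^2)$ | Theorem 5.1 |
| Nesting depth $d$ | exponent $1/(d+1)$ in $q^L$ | Theorem 6.1 |
| Confidence interval, $W$ unknown | $\tilde O(L^5qW/\varepsilon^3)$ | Theorem 7.1 |

## 4. Estimation of Mutual Information from Saved States

### 4.1. Estimation of a Single Probability

Consider a source of length $\ell$ with output law $P$, a target $y\in\Sigma^\ell$, and a pool size $N$. The *filter* keeps a list $A_t$ of handles, starting with $A_0=(S_0)$. For $t=1,\dots,\ell$ it does the following.

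1. Independently $N$ times, choose a uniform member of $A_{t-1}$ and make a step from it. The resulting pairs $(a_i,s_i)$ form the *pool* $\Pi_t$.
2. Let $A_t$ list the $s_i$ with $a_i=y_t$, and put $p_t=\#A_t/N$. If $A_t$ is empty, stop and return $Z=0$.

If it completes all rounds, the filter returns $Z=\prod_tp_t$. It makes at most $\ell N$ steps.

The width enters the analysis through a classical bound on mean-square contingency.

**Lemma 4.1 (Dimension bound).** *Let $v$ be a random probability vector taking finitely many values, all in a space of dimension $r$. Let $\bar v=\mathbb E v$. Then*
$$\mathbb E\sum_{z:\bar v(z)>0}\frac{v(z)^2}{\bar v(z)}\le r.$$

Define $\varphi(\rho)=\rho\ln\rho-\rho+1$, with $\varphi(0)=1$.

**Proposition 4.2 (Accuracy of the filter).** *Suppose that the source has width at most $W$. Draw $Y\sim P$, run the filter with target $Y$, and put $\rho=Z/P(Y)$. Then $\mathbb E[\rho\mid Y]=1$, and*
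$$\mathbb E\,\varphi(\rho)\le\frac{\ell qW}{N},\qquad \mathbb E\min(|\ln\rho|,1)^2\le\frac{6\ell qW}{N}.$$

See Appendix A.1 for the proofs.

### 4.2. Decomposition into Time Segments

By appending constant outputs, which the analyst can simulate, we assume that $L$ is a power of two. Draw a trace $S_0,Y_1,S_1,\dots,Y_L,S_L$ of a source. For an interval $J=(t_0,t_2]$, let $P_J$ be the probability that the segment started from $S_{t_0}$ emits the observed word $Y_J$.

For each dyadic interval $J$, define
$$\iota_J=\begin{cases}-\ln P_J&\text{if } J \text{ has length } 1,\\[1mm] \ln\dfrac{P_{J'}P_{J''}}{P_J}&\text{if } J \text{ has left half } J' \text{ and right half } J''.\end{cases}$$

**Proposition 4.3 (Decomposition of the entropy).** *For a source of width at most $W$,*
$$H(Y)=\sum_J\mathbb E\,\iota_J,\qquad\text{and}\qquad \mathbb E\,e^{|\iota_J|}\le2qW\quad\text{for every } J.$$

*Proof.* For every interval other than $(0,L]$, the term $\ln P_J$ occurs once with each sign. Hence $\sum_J\iota_J=-\ln P(Y)$.

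If $J$ has length one, then $\iota_J\ge0$ and $\mathbb E e^{\iota_J}\le q$.

Otherwise let $t_1$ be the midpoint of $J$, and condition on $S_{t_0}$ and $Y_{J'}$. Let $v$ be the law of $Y_{J''}$ given $S_{t_1}$, and let $\bar v$ be its conditional mean. Then $P_J=P_{J'}\bar v(Y_{J''})$, so
$$e^{\iota_J}=\frac{v(Y_{J''})}{\bar v(Y_{J''})}.$$
The possible values of $v$ span at most $W$ dimensions, so Lemma 4.1 gives $\mathbb E e^{\iota_J}\le W$. Also, $\mathbb E e^{-\iota_J}=\mathbb E\sum_{z:v(z)>0}\bar v(z)\le1$. Adding these bounds proves the claim. ∎

### 4.3. Allocation of Sample Sizes

Let $M=\ln(16LqW/\varepsilon)$, and let $\operatorname{clip}$ denote projection onto $[-M,M]$. Fix a length $w\in\{1,2,4,\dots,L\}$. Draw a trace and a uniform dyadic interval $J$ of length $w$, and put $\xi=\operatorname{clip}(\iota_J)$.

For $j\ge1$, define $\xi_j$ by the same formula, replacing each probability in $\iota_J$ with a filter estimate of pool size
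$$N_j=2^jwqW.$$
These filters start from handles saved along the trace. Set $\xi_j=0$ if one of them returns zero, and set $\xi_0=0$.

Let $k=k_w$ be the least positive integer such that
$$1512\,(L/w)^2M^2\,k\,2^{-k}\le\left(\frac{\varepsilon}{4(1+\log_2L)}\right)^2. \tag{1}$$
Define
$$T_w=\frac Lw\sum_{j=1}^{k}\Big(\text{average of } 2^{k-j}\text{ independent copies of }\xi_j-\xi_{j-1}\Big).$$
Within one copy, $\xi_j$ and $\xi_{j-1}$ use the same trace and the same interval.

Our estimate of $H(Y)$ is $\sum_wT_w$ for the prior source. To estimate $H(Y\mid X)$, each copy first draws its own $X$, and then uses that conditional source for its trace and its filters. Let $\hat I$ be the difference of the two estimates.

**Theorem 4.4 (Cost of estimating mutual information).** *Let $0<\varepsilon\le1$. On every system of width at most $W$,*
$$\mathbb E\big(\hat I-I(X;Y)\big)^2\le\varepsilon^2,$$
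*and the number of steps is*
$$O\!\left(\frac{L^3M^5+L^2qWM^7}{\varepsilon^2}\right).$$

*Proof sketch.* By Proposition 4.3, clipping changes the entropy very little. By Proposition 4.2, the variance at level $j$ is $O(M^22^{-j})$, while the filters at that level cost $O(2^jw^2qW)$ steps. The bounds on variance and cost are therefore balanced across levels. See Appendix A.2. ∎

Running the estimator with $\varepsilon/4$ and applying Chebyshev's inequality gives the same upper bound on $n^*$. The bound does not involve the sizes of the secret alphabets.

### 4.4. Application to Secrets Read at the Start

If the whole secret is read at time one, the cubic term disappears, and we can also estimate vulnerabilities. Write $\pi$ for the prior and $C$ for the channel matrix. For a gain function $g$ with values in $[0,1]$ and finitely many guesses $z$, let
$$V_g=\sum_y\max_z\sum_x\pi[x]\,C[x,y]\,g(z,x).$$

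**Proposition 4.5 (A single secret).** *Suppose that the width is at most $W$ and that $\mathcal X_t$ is a singleton for $t>1$. Root-mean-square error $\varepsilon\le1$ is achievable*

- *for $I(X;Y)$ in $O(L^2qWM^4/\varepsilon^2)$ steps;*
- *for $V_g$ in $O(\#\mathcal X_1\cdot L^2qW/\varepsilon^4)$ steps.*

See Appendix A.2 for the proof.

## 5. Optimality of the Estimation

Both terms in Theorem 4.4 are necessary, however the analyst chooses secrets and saved states.

**Theorem 5.1 (Lower bound for all analysts).** *There are absolute constants $c>0$ and $L_0$ with the following property. Suppose that $L\ge L_0$, $q\ge2$, $2\le W\le q^{L/4}$, and*
$$q^{-L/8}\le\varepsilon\le\min\left\{1,\frac{cL}{\ln^3(qW)}\right\}.$$
*Then*
$$n^*(L,q,W,\varepsilon)\ge\frac{c}{\varepsilon^2}\left(L^3+\frac{L^2qW}{\ln^6(qW)}\right).$$

*Proof sketch.* For the first term, a hidden coin decides whether the second half of the execution copies the secret. Its bias must be learned within $O(\varepsilon/L)$, and observing one coin takes about $L/2$ steps.

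For the second term, the first half of the output selects one of exponentially many distributions on $qW$ symbols. These distributions have two types, with different expected entropies but matching moments. The proportion of each type must be learned within about $\varepsilon/L$, and learning anything about one type takes about $qW$ steps. See Appendix A.3. ∎

## 6. Estimation with Limited Nesting

An *execution* starts from a handle and makes consecutive steps, each from the handle returned by its previous step. Every step belongs to one execution, and executions may be paused and interleaved.

An execution has *depth* $0$ if it starts from the initial handle. It has depth $i+1$ if it starts from a handle produced by an execution of depth $i$. Let $n_d^*$ be defined like $n^*$, for analysts whose executions all have depth at most $d$.

Depth $0$ is ordinary statistical analysis with chosen secrets. Depth $1$ is the black-box analogue of sampling terminal components. HyLeak also reads the source code, so it is not itself an analyst in this model.

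**Theorem 6.1 (Trade-off between depth and cost).** *Let $0\le d<L$.*

1. *For all $W$ and $0<\varepsilon\le1$,*
$$n_d^*(L,q,W,\varepsilon)\le q^{\lceil L/(d+1)\rceil}\,\frac{W}{\varepsilon^2}\operatorname{poly}(L,M).$$
2. *Let $r\ge2$ be even, and put $\varepsilon_r=(r-2)!/(2r^r)$. If $q^{L-1}\ge20/\varepsilon_r^2$, then*
$$n_d^*(L,q,r,\varepsilon_r)\ge\frac1{2L}\,q^{\left(1-\frac1r\right)\frac{L-1}{d+1}}.$$
*This holds even for a single secret with $r$ values.*

*Proof sketch.* The upper bound applies Theorem 4.4 to $d+1$ blocks of outputs. For the lower bound, we hide the leakage in a parity that is visible only when all $r$ secrets have produced the same long prefix. A prefix is assembled from at most $d+1$ executions, which makes such a coincidence rare. See Appendix A.4. ∎

Letting $r$ grow, and separately taking $r=2$, gives the following.

**Corollary 6.2 (Exact exponent).** *For fixed $q$ and $d$,*
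$$\sup_{W,\varepsilon}\ \liminf_{L\to\infty}\frac{\ln n_d^*(L,q,W,\varepsilon)}{\ln q^L}=\frac1{d+1},$$
*and the same holds with $\limsup$. For fixed $q$, $W\ge2$ and $\varepsilon\le1/8$, the cost $n_d^*$ is polynomial in $L$ if and only if $d=\Omega(L/\log L)$.*

Thus bounded width alone does not reduce the exponent for ordinary sampling. One level of resumption reduces it to $1/2$, and two levels reduce it to $1/3$.

## 7. Confidence Intervals without Knowledge of the System

An analyst may have no reliable bound on $W$. In that case we compute two statistics whose means enclose the entropy for every pool size.

A *free run* is a run of the filter without a target. At time $t$, it chooses $y_t$ as the output of a uniform member of $\Pi_t$. Put $\gamma=\varepsilon/16$ and $R=L\ln q+\ln(1/\gamma)$. For the prior source, define:

- $U$, the sum over $t$ of the empirical entropies of the outputs in $\Pi_t$, in a free run;
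- $V=\min(-\ln Z,R)$, where $Z$ comes from a filter whose target is an independently drawn output.

Define $U'$ and $V'$ in the same way for the conditional source of a freshly drawn $X$.

In round $j=1,2,\dots$, use pool size $2^j$ and average
$$\left\lceil\frac{R^2\ln(16j^2/\delta)}{2\gamma^2}\right\rceil$$
independent copies of each statistic. Writing bars for these averages, form the interval
$$\big[\,\bar U-\bar V'-3\gamma,\ \ \bar V-\bar U'+3\gamma\,\big].$$
Stop when its length is at most $\varepsilon$.

**Theorem 7.1 (Confidence intervals for every system).** *Let $0<\varepsilon\le1$ and $0<\delta\le1/2$. On every system, with probability at least $1-\delta$, all the intervals contain $I(X;Y)$ and the procedure stops within*
$$\tilde O\!\left(\frac{L^5qW}{\varepsilon^3}\ln\frac1\delta\right)$$
*steps, where $W$ is the actual width.*

See Appendix A.5 for the proof. The analyst may also stop early and keep the latest interval.

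## 8. Conclusions and Future Work

We have determined, up to logarithmic factors, the cost of estimating Shannon leakage from saved states. The cost is governed by the length of the output and the width of the hidden state, and it can be exponentially smaller than the channel matrix. This saving requires nested resumption, and we have found the exact exponent for each fixed depth.

A system that retains a long secret may have exponential width. Our confidence intervals then remain valid but may shrink slowly. We have not determined the optimal cost when the width is unknown, or the optimal dependence on $L$ for a single secret. An implementation and an experimental evaluation are also left for future work.

## A. Proofs of Technical Results

### A.1. Proofs for the Filter

**Proof of Lemma 4.1.** On the support of $\bar v$, consider the matrix with entries
$$\frac{\mathbb E[v(z)v(z')]}{\sqrt{\bar v(z)\bar v(z')}}.$$
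It is positive semidefinite and has rank at most $r$. It is similar to the stochastic matrix with entries $\mathbb E[v(z)v(z')]/\bar v(z)$, so its eigenvalues are at most one. Its trace, which is the quantity in the lemma, is therefore at most $r$. ∎

**Proof of Proposition 4.2.** Let $F$ be the joint law of the target and the pools in the proposition. Let $G$ be their joint law in a free run, where $Y_t$ is the output of a uniform member of $\Pi_t$.

Let $\lambda_t$ be the probability of generating $\Pi_t$ from $A_{t-1}$. An outcome in which no $A_t$ is empty has probability $P(y)\prod_t\lambda_t$ under $F$, and $\prod_t\lambda_tp_t$ under $G$. A free run never empties its list, and it produces only words with $P(y)>0$. Hence
$$G=\rho F. \tag{2}$$

Let $P_t(\cdot\mid s)$ be the law of the source's outputs after time $t$, given $S_t=s$. Let $\mathcal H_t=(\Pi_1,Y_1,\dots,\Pi_t,Y_t)$. We claim that
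$$G(Y_{t+1:\ell}=\cdot\mid\mathcal H_t)=\frac1{\#A_t}\sum_{s\in A_t}P_t(\cdot\mid s). \tag{3}$$

This is trivial for $t=\ell$. Suppose that it holds for $t$. For each pair in $\Pi_t$, define the probability vector
$$v_i(a,z)=\mathbf 1[a=a_i]\,P_t(z\mid s_i).$$
Given $\mathcal H_{t-1}$ and $\Pi_t$, the law of $Y_{t:\ell}$ is then $\hat v_t=N^{-1}\sum_iv_i$. Given $\mathcal H_{t-1}$ alone, the $v_i$ are independent and identically distributed, with mean
$$\bar v_t=\frac1{\#A_{t-1}}\sum_{s\in A_{t-1}}P_{t-1}(\cdot\mid s).$$
Averaging over $\Pi_t$ proves (3) for $t-1$.

At $t=0$, equation (3) says that $Y\sim P$ under $G$. Together with (2), this gives $\mathbb E_F[\rho\mid Y]=1$.

Let $g_t$ be the probability in (3), evaluated at the realized suffix. Then $g_0=P(Y)$ and $g_\ell=1$. Moreover, $\hat v_t(Y_{t:\ell})=p_tg_t$ and $\bar v_t(Y_{t:\ell})=g_{t-1}$. Therefore
$$\rho=\prod_{t=1}^\ell\frac{\hat v_t(Y_{t:\ell})}{\bar v_t(Y_{t:\ell})},$$
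and so
$$\mathbb E_F\,\varphi(\rho)=\mathbb E_G\ln\rho=\sum_{t=1}^\ell\mathbb E_G\,\mathrm{KL}(\hat v_t\,\|\,\bar v_t). \tag{4}$$

Fix $\mathcal H_{t-1}$. If $a_i=a$, then $s_i$ is compatible with the word $Y_{1:t-1}a$. The possible vectors $v_i$ thus span at most $qW$ dimensions. By $\mathrm{KL}\le\chi^2$ and Lemma 4.1,
$$\mathbb E\big[\mathrm{KL}(\hat v_t\|\bar v_t)\mid\mathcal H_{t-1}\big]\le\frac1N\sum_z\frac{\operatorname{Var}(v_1(z)\mid\mathcal H_{t-1})}{\bar v_t(z)}\le\frac{qW}N.$$
This proves the first bound.

For the second, note that $\varphi(e^u)=\int_0^uve^v\,dv$. This is at least $u^2/(2e)$ for $|u|\le1$, and it increases as $u$ moves away from zero. Hence $\min(|\ln\rho|,1)^2\le6\varphi(\rho)$, including at $\rho=0$. ∎

### A.2. Proofs for the Estimation of Mutual Information

**Proof of Theorem 4.4.** We analyze the estimate of $H(Y)$. Propositions 4.2 and 4.3 also hold for every conditional source, so averaging them over $X$ gives the same analysis for $H(Y\mid X)$.

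*Clipping.* We have $|\iota_J-\operatorname{clip}(\iota_J)|\le e^{|\iota_J|-M}$, and there are fewer than $2L$ dyadic intervals. Proposition 4.3 gives
$$\Big|H(Y)-\sum_J\mathbb E\operatorname{clip}(\iota_J)\Big|\le4LqWe^{-M}=\frac\varepsilon4. \tag{5}$$

*Error at one level.* Fix $w$ and $j\ge1$. Let $\rho_i$ be the ratios of estimated to true probability for the at most three filters in $\xi_j$. Then
$$|\xi_j-\xi|\le2M\sum_i\min(|\ln\rho_i|,1).$$
If every $|\ln\rho_i|\le1$, this holds because clipping is 1-Lipschitz. Otherwise it holds because $|\xi_j-\xi|\le2M$.

Given its interval and starting state, the target of each filter has the output law of the corresponding segment. That segment has length at most $w$, so Proposition 4.2 bounds the second moment of each summand by $6\cdot2^{-j}$. By the Cauchy–Schwarz inequality,
$$\mathbb E(\xi_j-\xi)^2\le216M^22^{-j}. \tag{6}$$
This also holds for $j=0$. Consequently,
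$$\mathbb E(\xi_j-\xi_{j-1})^2\le1296M^22^{-j}.$$

*Total error.* The mean of $T_w$ is $(L/w)\mathbb E\xi_k$. By independence, its variance is at most $1296(L/w)^2M^2k2^{-k}$. Bounding the squared bias by (6) gives
$$\mathbb E\Big(T_w-\frac Lw\mathbb E\xi\Big)^2\le1512\,(L/w)^2M^2k2^{-k}.$$
Here $(L/w)\mathbb E\xi$ is the sum of $\mathbb E\operatorname{clip}(\iota_J)$ over the intervals of length $w$.

There are $1+\log_2L$ values of $w$. By (1), (5) and Minkowski's inequality, each entropy estimate has root-mean-square error at most $\varepsilon/2$. Their difference has root-mean-square error at most $\varepsilon$.

*Cost.* Minimality in (1) gives $k=O(M)$ and
$$2^k=O\big((L/w)^2M^5/\varepsilon^2\big).$$
One copy at level $j$ uses $L$ steps for its trace and at most $3wN_j$ steps for its filters. Hence $T_w$ costs at most
$$2^k(L+3kw^2qW)=O\!\left(\frac{L^3M^5}{w^2\varepsilon^2}+\frac{L^2qWM^6}{\varepsilon^2}\right).$$
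Summing over $w$ proves the theorem. ∎

**Proof of Proposition 4.5.** Put $\iota=\ln(C[X,Y]/P(Y))$, so that $I(X;Y)=\mathbb E\iota$. Every row of $C$ is a mixture of vectors $\mathbf 1[y_1=a]P_1(y_{2:L}\mid s)$, with $s$ compatible with $a$. The rows therefore span at most $qW$ dimensions. As in Proposition 4.3, $\mathbb Ee^{|\iota|}\le2qW$.

Apply the multilevel estimator to the single term $\operatorname{clip}(\iota)$. Use one filter for the conditional source and one for the prior source, both with pool size $2^jLqW$. Inequality (6) still holds, so $2^k=O(M^3/\varepsilon^2)$ suffices. The cost is $O(2^kkL^2qW)$, which proves the first claim.

For $V_g$, draw $(X,Y)$. For every secret $x$, run a fresh filter to estimate $C[x,Y]$ by $Z_x(Y)$. Choose the guess $z$ maximizing $\sum_x\pi[x]Z_x(Y)g(z,x)$, and record $g(z,X)$.

Given $Y$, the guess is independent of $X$, so its expected gain is at most $V_g$. Comparing it with an optimal guess shows that the shortfall is at most
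$$\sum_x\pi[x]\sum_y\mathbb E\,\big|Z_x(y)-C[x,y]\big|\le\sqrt{2LqW/N}.$$
Indeed, the inner sum equals $\mathbb E_F|\rho-1|$ for the conditional source, and (2), Proposition 4.2 and Pinsker's inequality bound it. Take $N=\lceil8LqW/\varepsilon^2\rceil$ and average $\lceil\varepsilon^{-2}\rceil$ independent trials. ∎

### A.3. Proof for the Optimality of the Estimation

A *transcript* consists of the analyst's random choices, queries and answers.

**Lemma A.1 (Reduction to testing).** *Consider two random systems with the same parameters and priors. Suppose that their expected leakages differ by at least $4\varepsilon$, and that each leakage has variance at most $\varepsilon^2/20$. Then the two transcript laws of an $\varepsilon$-accurate analyst have total variation distance at least $0.7$ and KL divergence at least $0.98$.*

*Proof.* By Chebyshev's inequality, the answer is at distance less than $2\varepsilon$ from the correct expected leakage with probability at least $0.85$. Comparing the answer with the midpoint of the two expectations gives the first bound. Pinsker's inequality gives the second. ∎

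We also use the following consequence of $\mathrm{KL}\le\chi^2$. For $0\le\tau\le1/4$,
$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12+\tau)\,\|\,\mathrm{Ber}(\tfrac12-\tau)\big)\le22\tau^2. \tag{7}$$

Finally, let $\eta(v)=-v\ln v$. The error of its best uniform approximation on $[0,1]$ by polynomials of degree $\kappa$ is $\Theta(\kappa^{-2})$. We use the dual form of this known result.

**Fact A.2 (Moment matching [JVHW15, WY16]).** *There is $c_0>0$ such that, for every integer $\kappa\ge1$, there are laws $\mu_0,\mu_1$ on $[0,1]$ that have equal moments up to order $\kappa$ and satisfy*
$$\int\eta\,d\mu_1-\int\eta\,d\mu_0\ge c_0/\kappa^2.$$

**Proof of Theorem 5.1.** Let an $\varepsilon$-accurate analyst make at most $n$ steps, and put $L'=\lfloor L/2\rfloor$. It suffices to prove the two terms of the bound separately.

*The first term.* The system draws a hidden bit $b\sim\mathrm{Ber}(p)$ in its first step. It outputs zero up to time $L'$, and outputs $b$ at time $L'+1$. In the remaining $\ell=L-L'-1$ steps it outputs $bX_t$, where $X_t$ is a uniform secret bit. Its width is at most two, and its leakage is $p\ell\ln2$.

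Take $p=\frac12\pm\tau$, where $\tau=2\varepsilon/(\ell\ln2)$. This is at most $1/4$ when $L_0$ is large. The two leakages differ by $4\varepsilon$.

A hidden bit affects no answer until at least $L'$ steps have been made on states that carry it. Distinct bits are carried by disjoint sets of handles. Thus at most $n/L'$ bits are revealed, and each is a fresh $\mathrm{Ber}(p)$ variable when first revealed. The chain rule, (7) and Lemma A.1 give
$$0.98\le22\tau^2n/L'.$$
Hence $n=\Omega(L^3/\varepsilon^2)$.

*Construction for the second term.* Put $m=qW-1$. We may assume that $m$ exceeds a large absolute constant, since otherwise the first term dominates.

Identify $\{0,\dots,m\}$ with $\Sigma\times\{1,\dots,W\}$. Encode its elements as words of length $\beta=1+\lceil\log_qW\rceil$, with the first coordinate as the first letter. Let $B=\lfloor(L-L')/\beta\rfloor$. Since $W\le q^{L/4}$, we have $\beta\le L/2$, and so
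$$B\ge\frac{L}{4\beta}=\Omega\!\left(\frac L{\ln(qW)}\right).$$

For each $u\in\Sigma^{L'}$, fix a distribution $D_u$ on $\{0,\dots,m\}$. The system first emits a uniform word $u$, one letter at a time. It then runs $B$ blocks of $\beta$ steps. In the first step of each block it draws a symbol from $D_u$. During the block it emits the encoding of that symbol, adding a uniform secret letter modulo $q$ to each letter. Any remaining outputs are zero.

The state consists of the part of $u$ emitted so far and, during a block, the second coordinate of the current symbol. Since $u$ is visible, the width is at most $W$. The masked letters are uniform, so
$$I(X;Y)=B\beta\ln q-\frac{B}{q^{L'}}\sum_uH(D_u). \tag{8}$$

*Choice of the distributions.* Apply Fact A.2 with $\kappa=\lceil2\log_2m\rceil$. To generate a distribution of *type* $b\in\{0,1\}$, draw $v_1,\dots,v_m$ independently from $\mu_b$. Let $\bar v$ be their average, and set
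$$D(i)=\frac{v_i}{2m}\quad(1\le i\le m),\qquad D(0)=1-\frac{\bar v}2.$$
Then
$$H(D)=\frac1{2m}\sum_i\eta(v_i)+\frac{\bar v}2\ln(2m)+\eta\Big(1-\frac{\bar v}2\Big).$$

The middle term has the same expectation for both types. On $[1/2,1]$ we have $-2\le\eta''\le0$, and $\operatorname{Var}(\bar v/2)\le1/(16m)$. The two expectations of the last term therefore differ by at most $1/(16m)$. Thus the expected entropies of the two types differ by
$$\Delta\ge\frac{c_0}{2\kappa^2}-\frac1{16m}\ge\frac{c_0}{4\kappa^2}.$$

Put $\tau=2\varepsilon/(B\Delta)$. Since $B\Delta=\Omega(L/\ln^3(qW))$, we have $\tau\le1/4$ when the constant $c$ is small enough. Under hypothesis $\pm$, generate the $D_u$ independently, with types drawn from $\mathrm{Ber}(\frac12\pm\tau)$.

By (8), the expected leakages differ by $2\tau B\Delta=4\varepsilon$. Each variance is at most $(L\ln q)^2q^{-L'}$. Because $\varepsilon\ge q^{-L/8}$, this is at most $\varepsilon^2/20$ for large $L_0$, uniformly in $q$. Hence Lemma A.1 applies.

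*Information in the transcript.* Each step makes at most one draw from some $D_u$. Implement that draw by choosing a uniform index $i\in\{1,\dots,m\}$ and tossing a coin of bias $v_{u,i}/2$. The result is $i$ on heads and $0$ on tails.

Call $u$ *exposed* once one of its indices has been chosen $\kappa+1$ times. Enlarge the transcript by recording all indices and coins. At the moment when $u$ becomes exposed, before the corresponding coin is tossed, record its type as well. Enlarging the transcript can only increase the divergence.

Under either hypothesis, the probability of a transcript is a product of one factor for each $u$ and factors that do not depend on the system. Suppose that index $i$ of $u$ has shown $h_i$ heads and $t_i$ tails, with $h_i+t_i\le\kappa$ for every $i$. The likelihood of these coins under type $b$ is
$$\prod_i\int(v/2)^{h_i}(1-v/2)^{t_i}\,d\mu_b(v).$$
By moment matching, this does not depend on $b$. It follows that:

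- before exposure, the conditional law of each coin is the same under both hypotheses;
- at exposure, the conditional law of the type is still $\mathrm{Ber}(\frac12\pm\tau)$;
- after exposure, the conditional laws depend on the recorded type but not on the hypothesis.

By the chain rule and (7), the divergence is at most $22\tau^2$ times the expected number of exposed words.

At most $n/m$ words receive more than $m$ draws. For the others, imagine that the index sequence of each word is drawn in advance. Whether a word ever receives a first draw is independent of its own sequence. The probability that its first $m$ indices expose it is at most
$$m\binom m{\kappa+1}m^{-(\kappa+1)}\le\frac m{(\kappa+1)!}\le\frac1m,$$
since $(\kappa+1)!\ge2^\kappa\ge m^2$. At most $n$ words receive a draw. The expected number of exposed words is therefore at most $2n/m$.

Lemma A.1 now gives $0.98\le44\tau^2n/m$. Hence
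$$n=\Omega\!\left(\frac{mB^2\Delta^2}{\varepsilon^2}\right)=\Omega\!\left(\frac{L^2qW}{\varepsilon^2\ln^6(qW)}\right).\qquad∎$$

### A.4. Proof for the Estimation with Limited Nesting

**Proof of Theorem 6.1.**

*Upper bound.* Group the steps into $d+1$ blocks of length $\lceil L/(d+1)\rceil$, padding with constant outputs. This gives a system of length $d+1$, alphabet size $q^{\lceil L/(d+1)\rceil}$ and width at most $W$.

Apply Theorem 4.4, implementing each block step as a new execution. An execution in block $i$ has depth $i-1\le d$. Each block step costs at most $L$ original steps, and the logarithmic factors of Theorem 4.4 become polynomials in $L$ and $M$. This gives the stated cost.

*Construction for the lower bound.* The secret $x$ is uniform on $\{1,\dots,r\}$ and is read at time one. The first $L-1$ outputs are independent uniform letters, forming a word $u$. The last output is the bit $f(u)_x$, where $f:\Sigma^{L-1}\to\{0,1\}^r$. The state consists of the secret and the output prefix, so the width is at most $r$.

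Under the *even* hypothesis, the vectors $f(u)$ are independent and uniform among vectors of even weight. The *odd* hypothesis is defined in the same way. With $h$ denoting binary entropy and $|\cdot|$ Hamming weight, the leakage is
$$q^{1-L}\sum_uh\big(|f(u)|/r\big).$$
Its variance is at most $q^{1-L}\le\varepsilon_r^2/20$.

By the mean value theorem for finite differences, the difference between the two expectations is
$$2^{1-r}\sum_{j=0}^r(-1)^j\binom rjh(j/r)=2^{1-r}r^{-r}h^{(r)}(\zeta)$$
for some $\zeta\in(0,1)$. Since $r$ is even,
$$-h^{(r)}(\zeta)=(r-2)!\,\big(\zeta^{1-r}+(1-\zeta)^{1-r}\big)\ge2^r(r-2)!.$$
The expectations thus differ by at least $4\varepsilon_r$, and Lemma A.1 applies.

*Counting coincidences.* Any $r-1$ coordinates of $f(u)$ are independent uniform bits under both hypotheses. We can therefore couple the transcripts so that they agree until some word $u$ has been reached with all $r$ secrets. Call this event a *coincidence*.

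Suppose that the analyst makes at most $n$ steps. Number its executions in order of creation, and give each of the $n$ possible executions an independent uniform tape in $\Sigma^{L-1}$. When an execution makes a step at time $t<L$, let it output letter $t$ of its tape. No letter is used twice, so this simulates the system exactly.

The prefix of a handle at time $L-1$ is assembled from at most $d+1$ tapes. It is described by $d+1$ tape numbers and $d$ cut points, allowing repetitions. There are at most $(nL)^{d+1}$ such descriptions.

Each execution belongs to one secret. A coincidence therefore yields $r$ descriptions that use disjoint sets of tapes and produce the same word. For any fixed descriptions with disjoint tapes, the $r$ words are independent and uniform. The union bound and Lemma A.1 give
$$0.7\le\Pr[\text{coincidence}]\le(nL)^{r(d+1)}q^{-(r-1)(L-1)}.$$
Solving for $n$ proves the bound. ∎

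### A.5. Proof for the Confidence Intervals

**Proof of Theorem 7.1.** Fix a source with entropy $H$ and a pool size $N$. Put $D=\mathbb E\varphi(\rho)$, so that $0\le D\le LqW/N$. We first show that
$$\mathbb EU=H-D,\qquad H-\gamma\le\mathbb EV\le H+(1+R)D. \tag{9}$$

In a free run, the conditional expectation of $-\ln p_t$ given $\Pi_t$ is the empirical entropy of the outputs in $\Pi_t$. Also, $Y\sim P$ under $G$. By (4),
$$\mathbb EU=\mathbb E_G[-\ln Z]=H-D.$$

Next, $V\ge-\ln(Z+e^{-R})$ and $\mathbb E[Z\mid Y]=P(Y)$. Jensen's inequality gives
$$\mathbb EV\ge-\sum_yP(y)\ln\big(P(y)+e^{-R}\big)\ge H-q^Le^{-R}=H-\gamma.$$

For the upper bound, we claim that
$$\min(-\ln\rho,R)+\rho-1\le(1+R)\varphi(\rho)\qquad(\rho\ge0). \tag{10}$$
For $\rho\ge1$, both sides vanish at $\rho=1$, and their derivatives compare because $1-1/\rho\le\ln\rho$. For $\rho=e^{-u}$ with $0\le u\le R$, the claim follows from
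$$(1+u)\varphi(e^{-u})-(u+e^{-u}-1)=2-e^{-u}(2+2u+u^2)\ge0.$$
As $\rho$ decreases below $e^{-R}$, the left side of (10) decreases and the right side increases. This proves (10).

Since $V+\ln P(Y)\le\min(-\ln\rho,R)$ and $\mathbb E\rho=1$, taking expectations proves the last bound in (9). Averaging over conditional sources gives (9) for $U'$, $V'$ and $H(Y\mid X)$.

All four statistics lie in $[0,R]$. By Hoeffding's inequality, each average in round $j$ is within $\gamma$ of its mean except with probability $\delta/(8j^2)$. With probability at least $1-\delta$, this holds for all four averages in all rounds.

On that event, (9) shows that every interval contains $H(Y)-H(Y\mid X)$. It also shows that the interval in round $j$ has length at most
$$10\gamma+\frac{2(2+R)LqW}{2^j}.$$
Since $\varepsilon=16\gamma$, the procedure stops by a round $j^*$ with $2^{j^*}=O(RLqW/\varepsilon)$. Its total cost is
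$$O\!\left(L\,2^{j^*}\,\frac{R^2}{\varepsilon^2}\ln\frac{2j^*}{\delta}\right).$$
As $R=\tilde O(L)$, this is the bound in the theorem. ∎
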